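# Growth curves with informative visit times: infinitely many phase transitions in the pointwise minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, at a given age, of the mean of $J$ random growth curves when each individual is measured according to its own schedule. Visits are Poisson with an unobserved individual intensity, uniformly of order $n$, which may depend in any way on the individual's curve. Curves and intensities have Hölder smoothness $s$ and $\beta$, and $n$ is at least some positive power of $J$.

For $0<\beta<s\le\beta+1$ we obtain the minimax rate up to constants. It passes through infinitely many regimes between dense and sparse sampling, and it is reached by a multiscale kernel estimate. For all $s>\beta>0$ and $n=J^\gamma$, informative visits cost at most a power of $\log J$ if $\gamma\ge(s-\beta)/(2s^2+\beta)$, and a power of $J$ otherwise. Finally, we exhibit two models, one informative and one not, such that every estimate loses a power of $J$ on at least one of them.

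*AMS Subject Classification:* Primary 62G08; secondary 62C20, 62R10

*Key words:* Cox process; growth curves; informative visit times; kernel smoothing; minimax rate; nonparametric mixed effects model

## 1. Introduction

A basic aim in the analysis of longitudinal data is to recover the curve common to a population from a few measurements on each of its members. Boularan, Ferré and Vieu (1994) approached this through the nonparametric mixed effects model

$$Y^j=m_1(T)+m_2^j(T)+\text{error},\qquad Em_2^j(t)=0. \tag{1.1}$$

Their main point was that, even with random and unbalanced ages, pooling the $J$ individuals determines $m_1$ much more precisely than any individual curve $X^j=m_1+m_2^j$. The size of the gain is now known. With about $n$ visits per individual and curves of smoothness $s$, the optimal error is of order

$$J^{-1/2}+(Jn)^{-s/(2s+1)}. \tag{1.2}$$

See Cai and Yuan (2011) for integrated loss, and Li and Hsing (2010) and Zhang and Wang (2016) for local smoothers. There is a single transition, at $n=J^{1/(2s)}$.

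These results assume that the ages at measurement carry no information on the curves. This is doubtful in observational records, where a child who grows poorly is seen more often. If individual $j$ visits with intensity $n\lambda^j(t)$, the pooled kernel smoother estimates

$$\frac{E[X(t)\lambda(t)]}{E\lambda(t)}=m_1(t)+\frac{\operatorname{cov}(X(t),\lambda(t))}{E\lambda(t)}. \tag{1.3}$$

Two remedies are in common use (see Pullenayegum and Lim, 2016). The first models the intensity as a function of the observed past and weights by its inverse (Lin et al., 2004; Sang et al., 2022). The second links curve and intensity through latent variables of a specified form (Liang et al., 2009; Xu et al., 2024; Yang et al., 2026). When neither is credible, one may turn to sensitivity analysis (Gao et al., 2026).

In this paper the dependence between $X^j$ and $\lambda^j$ is left unspecified. One could still smooth each individual separately and average the results. But each smoothing window must then contain some visits, so the usual bias bound is $n^{-s}$, however large $J$ is. The question is how much of the gain from pooling survives. We know of no published minimax rate for this model.

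Suppose that the intensities are bounded away from zero and have smoothness $\beta$, with $0<\beta<s\le\beta+1$, and that $n$ is at least a positive power of $J$. We show that the minimax error at a given age is, up to constants,

$$J^{-1/2}+\max_{k\ge0}\,(Jn^{k+1})^{-1/(2+\kappa_k)},\qquad \kappa_k=\frac{k+1-\beta/s}{s+(k-1)\beta}. \tag{1.4}$$

The term $k=0$ gives (1.2). Every further term is the largest one for some range of $n$, so the single transition becomes an infinite sequence. The first new transition separates the designs in which informative visits are harmless from those in which they are not. We locate it for all $s>\beta>0$.

Several of our tools come from other problems. Bias correction by truncated multilinear statistics is due to Robins et al. (2008, 2017), and was localized by Kennedy et al. (2024) for treatment effects. In those works the nuisance functions are common to the whole sample, whereas here every individual has its own. Lee and Weidner (2021) replace inverse probabilities by polynomials within small discrete cells. Our lower bounds use moment matching, as in Lepski et al. (1999), and the comparison of two classes, as in Cai and Low (2005). The new feature is an interaction between two scales: a broad feature of the curves, multiplied by a narrow feature of the schedules, imitates a narrow feature of the mean. This interaction determines both the estimate and the exponents $\kappa_k$.

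The estimate is defined in Section 2, and the results are stated in Section 3. Section 4 works out the case $s=2$. The proofs are given in Section 5.

## 2. Kernel estimates

The pairs $(X^j,\lambda^j)$, $j=1,\dots,J$, are unobserved independent copies of a pair $(X,\lambda)$ of random functions on $[0,1]$. Given these pairs, the ages $t_i^j$ of the different individuals form independent Poisson processes with intensities $n\lambda^j$. We observe these ages and

$$Y_i^j=X^j(t_i^j)+\varepsilon_i^j, \tag{2.1}$$

where the errors are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the rest. Thus both the number and the position of the visits may be informative. We fix $t\in[0,1]$ and estimate $m_1(t)=EX(t)$.

The estimate is an average

$$\hat m_1(t)=\frac1J\sum_{j=1}^J Z^j, \tag{2.2}$$

where $Z^j$ uses only the data of individual $j$. It will have a very small bias for $X^j(t)$, at the price of a possibly very large variance. It depends on the smoothness indices $\beta<s$, on an integer $D$, on a small constant $\tau>0$ and on a smoothing factor $\Lambda>0$. From now on we omit $j$.

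Let $I_0\supset I_1\supset\cdots$ be closed dyadic intervals containing $t$, with $|I_l|=2^{-l}$. Let $\Pi_l$ be the orthogonal projection in $L_2(I_l)$ onto the polynomials of degree less than $\lceil s\rceil$. Define the kernel $K_l$ by $\int K_lf=(\Pi_lf)(t)$. It is supported by $I_l$, and $|K_l|\le C2^l$. Put $g=X\lambda$, $g_l=\int K_lg$, $\lambda_l=\int K_l\lambda$ and, for $l'<l$,

$$N_{l,l'}=(g_l-g_{l-1})\lambda_{l'}-(\lambda_l-\lambda_{l-1})g_{l'}.$$

The ratio $g_l/\lambda_l$ is the target of an individual Watson–Nadaraya smoother, and

$$\frac{g_l}{\lambda_l}-\frac{g_{l-1}}{\lambda_{l-1}}=\frac{N_{l,l-1}}{\lambda_l\lambda_{l-1}}. \tag{2.3}$$

We shall expand the inverse of this denominator as a polynomial. We shall also replace $N_{l,l-1}$ by $N_{l,l'}$ with a smaller $l'$, which is cheaper to estimate.

Assign the visits independently and uniformly to groups $0,\dots,D+1$. Given $(X,\lambda)$, the groups are independent. For a bounded function $f$, the statistics

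$$\frac{D+2}{n}\sum_{\text{group }i}f(t_\cdot)\qquad\text{and}\qquad\frac{D+2}{n}\sum_{\text{group }i}f(t_\cdot)Y_\cdot \tag{2.4}$$

have conditional means $\int f\lambda$ and $\int fg$. When $X$ and $\lambda$ are bounded, their conditional variances are at most $Cn^{-1}\int f^2$. For $f=K_l$ we denote them by $\hat\lambda_l^{(i)}$ and $\hat g_l^{(i)}$.

Let $l_0=\lfloor(\log_2n)/(2\beta+1)\rfloor$. Let $p$ be the point of $[1/(2L),2L]$ nearest to $\hat\lambda_{l_0}^{(0)}$, where $L$ is the constant in (3.1) below. Set

$$\hat u^{(i)}_{l_0}=p-\hat\lambda^{(i)}_{l_0},\qquad \hat u_l^{(i)}=\hat\lambda_{l-1}^{(i)}-\hat\lambda_l^{(i)}\quad(l>l_0),$$

$$\hat N_{l,l'}=(\hat g_l^{(D)}-\hat g_{l-1}^{(D)})\hat\lambda_{l'}^{(D+1)}-(\hat\lambda_l^{(D)}-\hat\lambda_{l-1}^{(D)})\hat g_{l'}^{(D+1)}.$$

An *index* is a pair $(l,M)$ with $l>l_0$ and $M=(l_1,\dots,l_k)\in\{l_0,\dots,l\}^k$, where $0\le k<D$. To each index we attach the numbers

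$$\begin{gathered}d=\sum_{i=1}^k(l-l_i),\qquad S=l+\sum_{i=1}^kl_i,\qquad e=\Lambda+(\beta+\tau)d-(s+k\beta)l,\\ x=\frac{\Lambda-\beta S+\tau(d+e)}{s},\qquad l'=\min\{l-1,\ \max(l_0,\lceil x\rceil)\}.\end{gathered} \tag{2.5}$$

Let $c(l,M)$ be the number of $i\in\{0,\dots,k\}$ such that $l_{i+1},\dots,l_k$ are all smaller than $l$. Finally, define

$$Z=\sum_{k<D}\frac{\hat g_{l_0}^{(D)}}{p^{k+1}}\prod_{i=1}^k\hat u_{l_0}^{(i)}+\sum_{(l,M):\,e\ge0}\frac{c(l,M)}{p^{k+2}}\,\hat N_{l,l'}\prod_{i=1}^k\hat u_{l_i}^{(i)}. \tag{2.6}$$

If $D\tau\le s/2$, the condition $e\ge0$ forces $l\le2\Lambda/s$, so there are $O(\Lambda^D)$ terms. Averaging over the assignment to groups removes the randomization without increasing the risk.

## 3. Asymptotic properties

We first state the assumptions. Fix $L>1$. For $\alpha>0$, let $\Sigma(\alpha)$ be the Hölder ball of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, the last one being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. The class $\mathcal P(s,\beta)$ consists of all the laws of $(X,\lambda)$ for which

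$$X\in\Sigma(s),\qquad\lambda\in\Sigma(\beta),\qquad\lambda\ge1/L\qquad\text{a.s.} \tag{3.1}$$

Throughout, we assume that

$$n\ge J^\delta\quad\text{for some fixed }\delta>0. \tag{3.2}$$

The minimax risk over a class $\mathcal P$ is

$$R(\mathcal P)=\inf_{\hat m}\sup_{\mathcal P}\,\{E(\hat m-m_1(t))^2\}^{1/2}.$$

All statements hold for $J$ large enough. The positive constants $c$ and $C$ do not depend on $J$, $n$ or $t$.

For $0<\beta<s$ and $k\ge0$, put

$$q=1-\frac\beta s,\qquad a_k=s+(k-1)\beta,\qquad\kappa_k=\frac{k+q}{a_k},$$

$$\rho_k=(Jn^{k+1})^{-1/(2+\kappa_k)},\qquad\rho=\max\{J^{-1/2},\rho_0,\rho_1,\dots\}. \tag{3.3}$$

The sequence $\kappa_k$ increases from $1/s$ to $1/\beta$, and

$$\kappa_k-\kappa_{k-1}=\frac{qa_0}{a_ka_{k-1}}\le\frac q{a_k}\qquad(k\ge1). \tag{3.4}$$

**Theorem 1.** *Assume (3.2) and let $0<\beta<s$.*

(i) *If $s\le\beta+1$, the estimate (2.2), with $\Lambda=\log_2(1/\rho)$ and with $D$ and $\tau$ given by (5.1), satisfies*

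$$\sup_{\mathcal P(s,\beta)}E(\hat m_1(t)-m_1(t))^2\le C\rho^2.$$

(ii) *Without the restriction $s\le\beta+1$, we have $R(\mathcal P(s,\beta))\ge c\rho$.*

**Remark 1.** Write $n=J^\gamma$. The inequality $\rho_k\ge\rho_{k-1}$ is equivalent to

$$\gamma\{2+\kappa_{k-1}-k(\kappa_k-\kappa_{k-1})\}\le\kappa_k-\kappa_{k-1}.$$

By (3.4), this means that

$$\gamma\le\gamma_k:=\frac{sq^2}{2a_ka_{k-1}+\beta\{k(k-1)+(2k-1)q\}}. \tag{3.5}$$

With $\gamma_0=1/(2s)$, the numbers $\gamma_k$ decrease strictly to zero. Hence $\rho=J^{-1/2}$ for $\gamma\ge\gamma_0$, and $\rho=\rho_k$ for $\gamma_{k+1}\le\gamma\le\gamma_k$. Every $k$ therefore occurs. The first new transition is at

$$\gamma_1=\frac{s-\beta}{2s^2+\beta}.$$

For $s>\beta+1$ we use another estimate, which is defined in the proof of the next theorem. Let $\tilde\rho$ be defined as $\rho$, with $\kappa_k$ replaced by $\tilde\kappa_k=(1+q+\dots+q^k)/s$. Note that $\tilde\kappa_0=\kappa_0$ and $\tilde\kappa_1=\kappa_1$.

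**Theorem 2.** *Assume (3.2) and let $0<\beta<s$. Then*

$$R(\mathcal P(s,\beta))\le C\tilde\rho\,(\log J)^C.$$

*If $n\ge J^{\tilde\gamma}$, where $\tilde\gamma=q^2/(2s+1+q-2q^2)<\gamma_1$, this matches Theorem 1(ii) up to the logarithmic factor.*

Together, these results tell when the full benefit of pooling is kept. Let $\rho^\circ$ denote the classical rate (1.2).

**Theorem 3.** *Assume (3.2) and let $s,\beta>0$. Then $R(\mathcal P(s,\beta))\ge c\rho^\circ$, and the following hold.*

(i) *If $\beta<s$ and $n\ge J^{\gamma_1}$, then $R(\mathcal P(s,\beta))\le C\rho^\circ(\log J)^C$. The logarithm can be omitted when $s\le\beta+1$.*

(ii) *If $\beta<s$ and $n\le J^\gamma$ for a fixed $\gamma<\gamma_1$, then $R(\mathcal P(s,\beta))\ge J^c\rho^\circ$.*

(iii) *If $\beta\ge s$, then $R(\mathcal P(s,\beta))\le C\rho^\circ$.*

We now turn to the choice of the smoothing factors, which above depends on $s$ and $\beta$. In the noninformative model, Boularan et al. (1994) select the bandwidth by leaving out one curve at a time. One may hope that some data-driven rule recovers our rates, perhaps up to logarithms. In general none does. Let $\mathcal P_0(s')$ be the noninformative class, in which $X\in\Sigma(s')$ and $\lambda\equiv1$.

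**Theorem 4.** *Let $0<\beta<s'<s$, with $s\ge1/2$ and $(s'-\beta)(2s+1)\le s(2\beta+1)$. Put*

$$\kappa'=\frac{s+s'-\beta}{ss'},\qquad\gamma'=\frac{s'-\beta}{2ss'+s-s'+\beta}.$$

*If $1\le n\le J^{\gamma'}$, then*

$$R(\mathcal P(s,\beta)\cup\mathcal P_0(s'))\ge c\,(Jn^2)^{-1/(2+\kappa')}.$$

*In particular, let $(s,\beta,s')=(2,1,3/2)$ and $n=J^\gamma$ with $1/31\le\gamma<1/15$. Then the minimax risk over the union exceeds the minimax risk over each of the two classes by a power of $J$.*

We close this section with the scope of these results. The upper bounds use no normality and hold for i.i.d. centred errors with finite variance. They are uniform in $t$, endpoints included, and so they also bound the integrated squared error. The lower bounds are pointwise only. For $s>\beta+1$ and $n<J^{\tilde\gamma}$, we do not determine the exact rate. The model excludes bounded $n$, and also visits that react to past measurement errors.

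## 4. An illustration

Consider curves with a bounded second derivative, the usual setting for growth data, and Lipschitz visit intensities. Then $s=2$, $\beta=1$ and $\gamma_k=1/(6k^2+4k-1)$ for $k\ge1$. Theorem 1 gives the following rates.

| Visits $n=J^\gamma$ | Minimax rate |
|---|---|
| $\gamma\ge1/4$ | $J^{-1/2}$ |
| $1/9\le\gamma\le1/4$ | $(Jn)^{-2/5}$ |
| $1/31\le\gamma\le1/9$ | $(Jn^2)^{-4/11}$ |
| $1/65\le\gamma\le1/31$ | $(Jn^3)^{-6/17}$ |
| $\gamma_{k+1}\le\gamma\le\gamma_k$ | $(Jn^{k+1})^{-(2k+2)/(6k+5)}$ |

The first two lines are the classical ones. At $n=J^{1/9}$ the error is $J^{-4/9}$, as if the visits were noninformative. By comparison, the bias bound $n^{-2}$ for an average of individual smoothers is only $J^{-2/9}$.

The proof of the lower bound explains the other lines. In regime $k\ge1$, the least favourable schedules vary in a window of width $h$, while the products $X\lambda$ vary in a larger window of width $h^{1/2}\le1/n$. The leading term of the information comes from the rare individuals with $k$ visits in the narrow window and one more in the broad window.

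Finally, take $n=J^{1/31}$. The classes $\mathcal P(2,1)$ and $\mathcal P_0(3/2)$ then have the same minimax rate, $J^{-12/31}=J^{-204/527}$. By Theorem 4, every estimate has worst-case error at least $cJ^{-198/527}$ on one of them. The data cannot decide whether a narrow bump in the pooled scatterplot belongs to the mean curve or is produced by the schedules.

## 5. Proofs of theorems

For $0<\beta<s$ we take

$$D=\left\lceil\frac{2\beta+1}{\delta\min(\beta,1)}\right\rceil,\qquad c_0=\frac{\min\{(s-\beta)/2,\,1\}}{s+D\beta},\qquad\tau=\frac{s-\beta}2\min\Big(\frac1D,c_0\Big). \tag{5.1}$$

By (3.2) and the definition of $l_0$,

$$Dl_0\min(\beta,1)\ge\tfrac12\log_2J,\qquad 2^{l_0}/n\le2^{-2\beta l_0},\qquad2^{-2\beta l}\le C2^l/n\quad(l\ge l_0). \tag{5.2}$$

In the proofs of the upper bounds, expectations are conditional on $(X,\lambda)$, and all bounds are uniform under (3.1).

Taylor's formula gives

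$$\sup_{I_l}|\lambda-\Pi_l\lambda|\le C2^{-\beta l}. \tag{5.3}$$

In particular, $\lambda_l\in[1/(2L),2L]$ for $l\ge l_0$. Put

$$u_{l_0}=p-\lambda_{l_0},\qquad u_l=\lambda_{l-1}-\lambda_l\quad(l>l_0),\qquad\Gamma=1+2^{\beta l_0}|u_{l_0}|.$$

For $i\ge2$, the $i$th cumulant of the Poisson sum $\hat\lambda_{l_0}^{(0)}$ equals $((D+2)/n)^{i-1}\int K_{l_0}^i\lambda$. This is $O((2^{l_0}/n)^{i/2})$. Truncation can only bring $\hat\lambda_{l_0}^{(0)}$ closer to $\lambda_{l_0}$. So, by (5.2) and (5.3),

$$|u_l|\le C\Gamma2^{-\beta l}\quad(l\ge l_0),\qquad\text{and every moment of $\Gamma$ is bounded.} \tag{5.4}$$

**Proof of Theorem 1(i).** We first show that

$$g_l=X(t)\lambda_l+\eta_l,\qquad|\eta_l|\le C2^{-sl}. \tag{5.5}$$

Indeed, $\eta_l=\int K_l(v)(X(v)-X(t))\lambda(v)\,dv$, and the claim is immediate if $s\le1$. If $s>1$, expand both factors at $t$. Their product is a polynomial in $v-t$ without constant term, plus $O(|v-t|^s+|v-t|^{1+\beta})$. The kernel annihilates the monomials of degrees $1,\dots,\lceil s\rceil-1$, and those of higher degree are $O(|v-t|^s)$. This proves (5.5). It is the only place where $s\le\beta+1$ is used.

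The terms in $X(t)$ cancel in $N_{l,l'}$, which leaves

$$N_{l,l'}=(\eta_l-\eta_{l-1})\lambda_{l'}-(\lambda_l-\lambda_{l-1})\eta_{l'}.$$

Since $l'<l$ and $\beta<s$, it follows that

$$|N_{l,l-1}|\le C2^{-sl},\qquad|N_{l,l-1}-N_{l,l'}|\le C(2^{-sl-\beta l'}+2^{-\beta l-sl'})\le C2^{-\beta l-sl'}. \tag{5.6}$$

We shall also use that, for every fixed $b>0$,

$$\sum_{(l,M)}2^{-b(d+|e|)}\le C(b). \tag{5.7}$$

To see this, fix $k$ and the differences $l-l_i\ge0$. As $l$ varies, $e$ runs through an arithmetic progression with step $s+k\beta$. Sum first over $l$ and then over the differences.

*Bias.* By (2.3), (5.3) and (5.5),

$$X(t)=\frac{g_{l_0}}{\lambda_{l_0}}+\sum_{l>l_0}\frac{N_{l,l-1}}{\lambda_l\lambda_{l-1}}.$$

For $y,z,p\in[1/(2L),2L]$, Taylor's formula at $(p,p)$ gives

$$\frac1{yz}=\sum_{k<D}p^{-k-2}\sum_{i=0}^k(p-y)^i(p-z)^{k-i}+O\big((|p-y|+|p-z|)^D\big),$$

and there is a similar expansion of $1/y$. Substitute $p-\lambda_l=u_{l_0}+\dots+u_l$ and write $u_M=\prod_iu_{l_i}$. We obtain

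$$X(t)=\sum_{k<D}\frac{g_{l_0}u_{l_0}^k}{p^{k+1}}+\sum_{(l,M)}\frac{c(l,M)}{p^{k+2}}N_{l,l-1}u_M+O(\Gamma^D2^{-D\beta l_0}). \tag{5.8}$$

By (5.2) and (5.4), the remainder has expected absolute value $O(J^{-1/2})$.

The groups being independent, $E(Z\mid p)$ is given by (2.6) with the hats removed. Apart from the remainder, it differs from (5.8) in two ways.

First, the indices with $e<0$ are missing. For these, (5.4) and (5.6) give

$$E|N_{l,l-1}u_M|\le C2^{-(s+k\beta)l+\beta d}=C2^{-\Lambda-\tau d-|e|}.$$

Second, for $e\ge0$, the factor $N_{l,l-1}$ is replaced by $N_{l,l'}$. This changes nothing if $l'=l-1$. Otherwise $l'\ge x$, and

$$E|(N_{l,l-1}-N_{l,l'})u_M|\le C2^{-\beta S-sx}=C2^{-\Lambda-\tau(d+e)}.$$

The coefficients $c(l,M)p^{-k-2}$ are bounded. Summing by (5.7), we get

$$|EZ-X(t)|\le C\rho. \tag{5.9}$$

*Variance.* The first sum in (2.6) has a bounded second moment. By (2.4) and (5.2)–(5.5), we have $E((\hat u_l^{(i)})^2\mid p)\le C\Gamma^22^l/n$. The two differences appearing in $\hat N_{l,l'}$ have means $O(2^{-\beta l})$, and hence second moments at most $C2^l/n$. The other two factors have second moments at most $C(1+2^{l'}/n)\le C(1+2^x/n)$. By independence, the second moment of the term with index $(l,M)$ is therefore at most

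$$C\left(\frac{2^S}{n^{k+1}}+\frac{2^{S+x}}{n^{k+2}}\right). \tag{5.10}$$

Let $e\ge0$. We have $S=(k+1)l-d$ and $a_{k+1}l=\Lambda+(\beta+\tau)d-e$. Hence, by (5.1),

$$S=\frac{(k+1)(\Lambda-e)-\{s-\beta-(k+1)\tau\}d}{a_{k+1}}\le\frac{(k+1)\Lambda}{a_{k+1}}-c_0(d+e).$$

By (3.4), $(k+1)/a_{k+1}\le\kappa_k$. Moreover,

$$S+x=qS+\frac{\Lambda+\tau(d+e)}s,\qquad\frac{q(k+1)}{a_{k+1}}+\frac1s=\kappa_{k+1},\qquad\frac\tau s\le\frac{qc_0}2.$$

Thus

$$S\le\kappa_k\Lambda-c_0(d+e),\qquad S+x\le\kappa_{k+1}\Lambda-\tfrac12qc_0(d+e).$$

For every $i$, the inequality $\rho\ge\rho_i$ says that $2^{\kappa_i\Lambda}/n^{i+1}\le J\rho^2$. So (5.10) is at most $CJ\rho^22^{-qc_0(d+e)/2}$. Minkowski's inequality and (5.7) now give

$$EZ^2\le C(1+J\rho^2)\le CJ\rho^2.$$

Integrate this bound and (5.9) over $(X,\lambda)$. Since the $Z^j$ are i.i.d., the result follows. ∎

**Proof of Theorem 1(ii).** We begin with a testing bound, which will also serve for Theorem 4.

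Let $Q$ be the law of one individual's data when $(X,\lambda)=(0,1)$. It is the law of a Poisson process with intensity $\mu=n\,dv\otimes N(0,\sigma^2)$. Put $\mathcal E_z(y)=\exp\{(yz-z^2/2)/\sigma^2\}$. For a fixed pair $(X,\lambda)$, the density of the data with respect to $Q$ is

$$\mathcal L=\exp\Big(-\int w\,d\mu\Big)\prod_i(1+w(t_i,Y_i)),\qquad w(v,y)=\lambda(v)\mathcal E_{X(v)}(y)-1.$$

Recall the Poisson formula $E_Q\prod_i(1+f(t_i,Y_i))=\exp\int f\,d\mu$. For two pairs it gives

$$E_Q\mathcal L\mathcal L'=\exp\langle w,w'\rangle,\qquad\langle w,w'\rangle=n\int\big\{(\lambda-1)(\lambda'-1)+\lambda\lambda'\big(\exp(XX'/\sigma^2)-1\big)\big\}\,dv, \tag{5.11}$$

where the scalar product is that of $L_2(\mu)$.

Let $\nu=P-P'$ be the difference of two laws in one of the classes $\mathcal P$ considered in Section 3. We claim that

$$E_Q\Big(\int\mathcal L\,d\nu\Big)^2\le\frac1J\quad\Longrightarrow\quad R(\mathcal P)\ge\frac18\Big|\int X(t)\,d\nu\Big|. \tag{5.12}$$

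Mix each of $P$ and $P'$ in equal parts with the point mass at $(0,1)$. The mixtures remain in $\mathcal P$, and their data densities are at least $1/2$. Their squared Hellinger distance is thus at most $1/(4J)$ for one individual, and at most $1/4$ for the sample. The total variation distance is then at most $1/2$, and Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives (5.12).

Any signed measure on admissible pairs with mass zero and total variation at most one is such a difference. It suffices to complete its positive and negative parts by a mass at $(0,1)$.

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $b>0$ be a small constant.

*The classical terms.* Take $\lambda\equiv1$. The bound $cJ^{-1/2}$ follows from constant curves $X\equiv\pm1$ with probabilities $1/2\pm bJ^{-1/2}$, and it holds even if the curves are observed. For $\rho_0$, let $h=\rho_0^{1/s}$ and compare $X=0$ with $X(v)=bh^s\phi((v-t)/h)$. By (5.11),

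$$E_Q(\mathcal L-1)^2\le Cb^2nh^{2s+1}=Cb^2/J,$$

and (5.12) gives the bound $c\rho_0$.

*The other terms.* It remains to treat the case $\rho=\rho_k>J^{-1/2}$ with $k\ge1$. Since $\kappa_k\le1/\beta$, condition (3.2) shows that $k$ is bounded. Also $\rho\le J^{-\beta/(2\beta+1)}$. Put

$$h=\rho^{1/a_k},\qquad H=h^q\ge h.$$

The inequality $\rho\ge\rho_{k-1}$ gives $Jn^k\rho^{2+\kappa_{k-1}}\ge1=Jn^{k+1}\rho^{2+\kappa_k}$. Together with (3.4) and the definitions, this yields

$$nH\le1,\qquad H\le J^{-c},\qquad H^sh^{k\beta}=\rho,\qquad Jn^{k+1}Hh^k\rho^2=1. \tag{5.13}$$

Define

$$G(v)=bH^s\phi\Big(\frac{v-t}H\Big),\qquad\psi(v)=bh^\beta\phi\Big(\frac{2(v-t)}h\Big), \tag{5.14}$$

and, for $\xi\in[-1,1]$ and $\theta\in[0,\pi]$,

$$\lambda_\theta=1+\psi\cos\theta,\qquad X_{\xi,\theta}=\xi G/\lambda_\theta.$$

These pairs satisfy (3.1) when $b$ is small. This is clear for $\lambda_\theta$. For the curve, $G$ is constant on the support of $\psi$, and $H^sh^\beta=h^s$. Therefore

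$$X_{\xi,\theta}(v)=\xi G(v)+b^2h^sf((v-t)/h),$$

where $f$ is supported by $[-1,1]$ and each of its derivatives is bounded uniformly in $\xi$, $\theta$ and $h$. Both terms have Hölder norm $O(b)$ of order $s$.

By (5.13), we may fix an integer $m$ such that $H^{2s(m+1)}=o(1/J)$. Solving a Vandermonde system gives a signed measure $\nu_1$ on $m+1$ points of $[-1,1]$, of total variation one, with

$$\int\xi\,d\nu_1=\mu_1>0,\qquad\int\xi^i\,d\nu_1=0\quad\text{for }i=0,2,3,\dots,m.$$

Take $\nu=\nu_1(d\xi)\otimes\pi^{-1}\cos(k\theta)\,d\theta$.

The numbers $\omega_i=\pi^{-1}\int_0^\pi\cos^i\theta\cos(k\theta)\,d\theta$ lie in $[0,1]$. They vanish unless $i-k$ is even and nonnegative, and $\omega_k=2^{-k}$. Expanding $1/\lambda_\theta(t)$ as a geometric series, we get

$$\Big|\int X(t)\,d\nu\Big|=\mu_1G(t)\sum_i\omega_i\psi(t)^i\ge\mu_12^{-k}b^{k+1}\rho. \tag{5.15}$$

For two of our pairs, (5.11) reads

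$$\langle w,w'\rangle=U\cos\theta\cos\theta'+F(\xi\xi'),$$

where $U=n\int\psi^2\le C$ and

$$F(z)=n\int\lambda_\theta\lambda_{\theta'}\Big\{\exp\Big(\frac{zG^2}{\sigma^2\lambda_\theta\lambda_{\theta'}}\Big)-1\Big\}dv.$$

We have $F(0)=0$. The key point is that $F'(0)=V:=n\sigma^{-2}\int G^2$ does not depend on $(\theta,\theta')$.

For complex $z$ with $|z|\le H^{-2s}$ we have $|F(z)|\le CnH\le C$. By Cauchy's inequalities, the $i$th Taylor coefficient of $\exp F$ is at most $CH^{2si}$ in modulus. Hence, uniformly in $(\theta,\theta')$,

$$\iint\exp F(\xi\xi')\,d\nu_1(\xi)\,d\nu_1(\xi')=\mu_1^2V+O(H^{2s(m+1)}).$$

Integrating over $(\theta,\theta')$ gives

$$E_Q\Big(\int\mathcal L\,d\nu\Big)^2=\mu_1^2V\sum_{i\ge k}\frac{\omega_i^2U^i}{i!}+o(1/J)\le CVU^k+o(1/J).$$

By (5.13),

$$VU^k\le Cb^2\,nH^{2s+1}(nh^{2\beta+1})^k=Cb^2/J.$$

For small $b$, (5.12) and (5.15) complete the proof. ∎

**Proof of Theorem 2.** Let $T$ be the Taylor polynomial of $X$ at $t$, of degree $\lceil s\rceil-1$. For a real number $z$, let $\ell=\ell(z)=\max(l_0,\lceil z/s\rceil)$, and let $\|\cdot\|_\ell$ be the supremum norm on $I_\ell$. We estimate $T$ on $I_\ell$ with a bias of about $2^{-z}$, by recursion on $z$.

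Write $p-\lambda=\sum_{l=l_0}^{\ell+1}U_l$, where

$$U_{l_0}=p-\Pi_{l_0}\lambda,\qquad U_l=\Pi_{l-1}\lambda-\Pi_l\lambda\quad(l_0<l\le\ell),\qquad U_{\ell+1}=\Pi_\ell\lambda-\lambda.$$

On polynomials $f$ of degree less than $\lceil s\rceil$, define $A_{\ell,l}f=\Pi_\ell(U_lf)$. Put $b_{l_0}=l_0\min(\beta,1)$, and $b_l=\beta l$ for $l>l_0$. By (5.3) and (5.4), the operator norm of $A_{\ell,l}$ for $\|\cdot\|_\ell$ is at most $C\Gamma2^{-b_l}$. Since $pT=\Pi_\ell(pT)$ and $\|X-T\|_\ell\le C2^{-s\ell}$,

$$pT=\Pi_\ell g+\sum_{l=l_0}^{\ell+1}A_{\ell,l}T+O(2^{-z})\quad\text{on }I_\ell. \tag{5.16}$$

In scaled Legendre bases, $\Pi_\ell g$ is linear in a bounded number of integrals $\int fg$ with $\int|f|\le C$ and $\int f^2\le C2^\ell$. Likewise, $A_{\ell,l}$ is affine, with bounded coefficients, in a bounded number of integrals $\int f\lambda$ with $\int|f|\le C$ and $\int f^2\le C2^l$.

Replace these integrals by the statistics (2.4) from group $i$. This gives estimates $\hat B_\ell^{(i)}$ of $\Pi_\ell g$ and $\hat A_{\ell,l}^{(i)}$ of $A_{\ell,l}$. Given $p$, they are unbiased, and their mean squared norms are at most $C(1+2^\ell/n)$ and $C(1+2^l/n)$.

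Define $\hat T_i(z)=0$ for $z\le0$. For $z>0$, set

$$\hat T_i(z)=\frac1p\Big\{\hat B_\ell^{(i)}+\sum_{l=l_0}^{\ell+1}\hat A^{(i)}_{\ell,l}\,\hat T_{i+1}(z-b_l)\Big\},\qquad\ell=\ell(z). \tag{5.17}$$

Let $\Lambda=\log_2(1/\tilde\rho)\le\frac12\log_2J$, and use in (2.2) the value $Z$ of $\hat T_1(\Lambda)$ at $t$.

By (5.2), the recursion has depth at most $D$. Each sum in (5.17) has $O(\log J)$ terms. Given $p$, the two factors of each product are independent, since they use different groups. Finally, $I_{\ell(z)}\subset I_{\ell(z-b_l)}$, so a bound obtained at one step remains valid on the interval used at the next.

*Bias.* For $z\le0$ the error is $\|T\|_{l_0}\le C2^{-z}$. Subtracting (5.16) from the conditional mean of (5.17), and using induction on the depth, we obtain

$$\|E(\hat T_1(\Lambda)\mid p)-T\|_{\ell(\Lambda)}\le C(\Gamma\log J)^D2^{-\Lambda}.$$

*Variance.* Let

$$W(z)=\sum_{i\ge0}(q^iz/s-\log_2n)_+.$$

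This function is nondecreasing and has Lipschitz constant at most $\sum_iq^i/s=1/\beta$. It satisfies $W(z)=(z/s-\log_2n)_++W(qz)$. We claim that, for $z>0$ and $l_0\le l\le\ell(z)+1$,

$$(l-\log_2n)_++W(z-b_l)\le W(z)+2. \tag{5.18}$$

This follows from monotonicity if $l\le\log_2n+1$. Otherwise $b_l=\beta l$ and $l\le z/s+2$. The map $l\mapsto l+W(z-\beta l)$ is nondecreasing, and its value at $z/s+2$ is at most $z/s+2+W(qz)$. This proves (5.18).

Minkowski's inequality and induction in (5.17) now give $EZ^2\le C(\log J)^{2D}2^{W(\Lambda)}$. Moreover,

$$2^{W(\Lambda)}=\max\Big\{1,\ \max_{k\ge0}\frac{\tilde\rho^{-\tilde\kappa_k}}{n^{k+1}}\Big\}\le J\tilde\rho^2.$$

The risk bound follows as in Theorem 1(i).

For the last statement, $n\ge J^{\tilde\gamma}$ is equivalent to $n\rho_1^{q^2/s}\ge1$. For $k\ge2$ we then have

$$Jn^{k+1}\rho_1^{2+\tilde\kappa_k}\ge(n\rho_1^{q^2/s})^{k-1}\ge1.$$

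So $\tilde\rho=\max(J^{-1/2},\rho_0,\rho_1)\le\rho$. ∎

**Proof of Theorem 3.** The lower bound $c\rho^\circ$ was obtained above with $\lambda\equiv1$, so it holds for every $\beta$.

If $n\ge J^{\gamma_1}$, Remark 1 gives $\rho=\max(J^{-1/2},\rho_0)$. Part (i) then follows from Theorems 1(i) and 2.

For (ii), $\log(\rho_1/\rho_0)/\log J$ is an affine function of $\log n/\log J$. It vanishes at $\gamma_1$ and is positive below $\gamma_1$. In that range $\rho^\circ\le2\rho_0$, and Theorem 1(ii) applies.

For (iii), choose a positive $\beta'<s$ so close to $s$ that $s\le\beta'+1$ and $(s-\beta')/(2s^2+\beta')\le\delta$. The class $\mathcal P(s,\beta)$ is contained in $\mathcal P(s,\beta')$ with a larger constant $L$, and (i) applies to the latter. ∎

This proof also shows that $R(\mathcal P_0(s'))$ is of the order (1.2), with $s'$ in place of $s$.

**Proof of Theorem 4.** Put

$$r=(Jn^2)^{-1/(2+\kappa')},\qquad h=r^{1/s'},\qquad H=h^{(s'-\beta)/s}\ge h.$$

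The definitions give the first two relations below, and the assumptions give the last two:

$$H^sh^\beta=r,\qquad Jn^2Hhr^2=1,\qquad nH\le1,\qquad h^{2\beta+1}\le H^{2s+1}. \tag{5.19}$$

Define $G$ and $\psi$ by (5.14) with these widths, and let $\xi$ be a fair random sign. Consider the laws

$$P:\ (X,\lambda)=(\xi G,\ 1+\xi\psi),\qquad P':\ (X,\lambda)=(\xi G+G\psi,\ 1).$$

We have $(G\psi)(v)=b^2h^{s'}\phi(2(v-t)/h)$. So, for small $b$, $P\in\mathcal P(s,\beta)$ and $P'\in\mathcal P_0(s')$. The two values of $m_1(t)$ differ by $b^2r$.

Let $w_\xi$ and $w'_\xi$ be the corresponding functions $w$. The map $z\mapsto\mathcal E_z$ is smooth with values in $L_2(N(0,\sigma^2))$. In that space, for each $v$,

$$w_\xi-w'_\xi=\xi\psi\,\mathcal E_{\xi G}-(\mathcal E_{\xi G+G\psi}-\mathcal E_{\xi G})=\xi\psi+O(\psi G^2),$$

because the two terms $\psi Gy/\sigma^2$ cancel. Hence, in $L_2(\mu)$,

$$\|w_\xi-w'_\xi\|^2\le Cb^2nh^{2\beta+1},\qquad\|E_\xi(w_\xi-w'_\xi)\|^2\le Cb^2nhr^2H^{2s}\le Cb^2/J.$$

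The last step uses $H^{2s}\le H\le nH$. By (5.19), both $\|w_\xi\|^2$ and $\|w'_\xi\|^2$ are at most $B^2:=Cb^2nH^{2s+1}\le1$. Telescoping the tensor powers therefore gives

$$\|w_\xi^{\otimes i}-(w'_\xi)^{\otimes i}\|\le iB^{i-1}\|w_\xi-w_\xi'\|.$$

Expanding the exponential in (5.11), we obtain

$$\begin{aligned}E_Q\Big(\int\mathcal L\,d(P-P')\Big)^2&=\sum_{i\ge1}\frac1{i!}\big\|E_\xi\{w_\xi^{\otimes i}-(w'_\xi)^{\otimes i}\}\big\|^2\\&\le\frac{Cb^2}J+Cb^4n^2H^{2s+1}h^{2\beta+1}\le\frac{Cb^2}J.\end{aligned}$$

For small $b$, (5.12) gives the lower bound $cr$.

In the particular case, $\kappa'=5/6$ and $\gamma'=1/15$, so $r=(Jn^2)^{-6/17}$. By Theorem 1 and the observation after the proof of Theorem 3, the two separate minimax risks are of orders $(Jn^2)^{-4/11}$ and $(Jn)^{-3/8}$. Both are smaller than $r$ by a power of $J$, since $6/17<4/11$ and $6(1+2\gamma)/17<3(1+\gamma)/8$ for $\gamma<1/15$. ∎
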